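# The Optimal Trade-off Between Privacy and Utility in Frequent Itemsets Mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frequent itemsets mining algorithm is $(\delta,\eta)$-useful if, with probability at least $1-\eta$, it reports every itemset with support above $(1+\delta)\lambda$ and none with support below $(1-\delta)\lambda$. Zeng, Naughton and Cai showed that over $n$ items such an algorithm can be $\epsilon$-differentially private only if $\epsilon=\Omega(n/(\delta\lambda+1))$. We determine the trade-off up to constant factors. If transactions have at most $\ell$ items and we mine itemsets of at most $k$ items, the optimal privacy parameter is

$$\Theta\left(\frac{\ell\ln(en/\ell)\cdot k\ln(e\ell/k)}{\delta^2\lambda}+\frac{\ln(1/\eta)}{\delta\lambda}\right).$$

The upper bound holds for all parameters and is independent of the number of transactions. The lower bound holds when $\lambda\ge k\ln(e\ell/k)/\delta^2$ and $k$ exceeds a constant multiple of $\ln(2\ln(en/\ell)/\delta)$. For unconstrained mining, the cost is thus quadratic in both $n$ and $1/\delta$.

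## 1. INTRODUCTION

Frequent itemsets mining [1] asks which sets of items occur together in many transactions of a database. Transactions usually describe people, so the answer should be published under a guarantee such as differential privacy [5]. How much privacy must be given up for the answer to be correct?

Zeng, Naughton and Cai [17] made this question precise. They require an algorithm to classify correctly every itemset whose support lies outside $[(1-\delta)\lambda,(1+\delta)\lambda]$, except with probability $\eta$. Their main theorem states that every such $\epsilon$-differentially private algorithm has

$$\epsilon\ge\frac{\ln[(2^n-1)(1-\eta)/\eta]}{2\delta\lambda+2}.$$

They also show that a limit on the cardinality of transactions helps when mining single items. Their lower bounds inspect single items only, which leaves open the cost of the larger itemsets.

Recent advances in private query release do not close this gap. On $m$ transactions of cardinality at most $\ell$, and for fixed $\eta$, the guarantees of Fitzsimons [6] and Zou [18] allow us to mine the itemsets of cardinality at most $k$ with

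$$\epsilon=O\left(\frac m\lambda\cdot\frac{\ell\ln(en/\ell)\cdot k\ln(en/k)}{\delta^2\lambda}\right).$$

We improve both sides until they meet. Our algorithm removes the factor $m/\lambda$. It also replaces $k\ln(en/k)$, which accounts for all itemsets, by $k\ln(e\ell/k)$, which accounts only for the itemsets inside one transaction. Our lower bound matches this unless $k$ is very small. It exceeds the bound of [17] by a factor of order $n/\delta$ for unconstrained mining. The results are information-theoretic, and we do not claim that the algorithm is efficient.

Section 2 fixes notation. Section 3 states the trade-off and presents the lower bound, and Section 4 presents the algorithm. Section 5 reviews related work and Section 6 concludes. Complete proofs are in the appendix.

## 2. PRELIMINARIES

### 2.1 Frequent Itemsets Mining

The alphabet is $[n]=\{1,\dots,n\}$, and $1\le k\le\ell\le n$. Let $\mathcal D$ be the family of subsets of $[n]$ of cardinality at most $\ell$, called *transactions*. Let $\mathcal Q\subseteq\mathcal D$ be the family of subsets of cardinality at most $k$, the *itemsets* to be mined. Taking $k=\ell$ amounts to mining all itemsets. Taking $k=\ell=n$ gives the setting of Theorem 3 of [17].

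DEFINITION 1. *(Database and support): A database is a function $\tau:\mathcal D\to\mathbb Z_{\ge0}$ giving the multiplicity of each transaction. For any $h:\mathcal D\to\mathbb R$, write $h[X]=\sum_{t\supseteq X}h(t)$. The support of $X$ is $\tau[X]$.*

Throughout, we use

$$L=\ell\ln(en/\ell),\qquad K=k\ln(e\ell/k),\qquad N=|\mathcal D|,\qquad \Delta=e^K.$$

Then $1\le K\le L$ and $2\le N\le e^L$. A transaction contains at most $\Delta$ members of $\mathcal Q$. For $S\subseteq\mathcal D$, let $\mathcal Q(S)$ consist of the members of $\mathcal Q$ contained in some transaction of $S$, so that $|\mathcal Q(S)|\le\Delta|S|$.

### 2.2 Differential Privacy

Two databases are *neighbors* if one is obtained from the other by adding a transaction.

DEFINITION 2. *($\epsilon$-differential privacy [5]): An algorithm $f$ is $\epsilon$-differentially private if $\Pr(f(\tau)\in E)\le e^\epsilon\Pr(f(\tau')\in E)$ for all neighbors $\tau,\tau'$ and all sets $E$ of outputs.*

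For databases that differ by $j$ transactions, the factor becomes $e^{j\epsilon}$. The *sensitivity* of a real function of the database is its largest change between neighbors.

## 3. TRADE-OFF BETWEEN PRIVACY AND UTILITY

### 3.1 The Utility Model

Fix a threshold $\lambda>0$ and parameters $\delta\in(0,1)$ and $\eta\in(0,1/2]$.

DEFINITION 3. *(Usefulness [17]): A subfamily of $\mathcal Q$ is $\delta$-approximate for $\tau$ if it contains every $X\in\mathcal Q$ with $\tau[X]>(1+\delta)\lambda$ and no $X$ with $\tau[X]<(1-\delta)\lambda$. An algorithm is $(\delta,\eta)$-useful if on every database its output is $\delta$-approximate with probability at least $1-\eta$.*

Let $\epsilon^*$ be the infimum of the $\epsilon$ for which some algorithm is both $\epsilon$-differentially private and $(\delta,\eta)$-useful. Theorem 1 is our main result.

THEOREM 1. *There is an absolute constant $C_0$ with the following property. Suppose that*

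$$k\ge C_0\ln\frac{2\ln(en/\ell)}{\delta}.\tag{1}$$

*If $\lambda\ge K/\delta^2$, then, with absolute implied constants,*

$$\epsilon^*=\Theta\left(\frac{LK}{\delta^2\lambda}+\frac{\ln(1/\eta)}{\delta\lambda}\right).$$

*If $\lambda<K/\delta^2$ and $\eta$ is fixed, then $\epsilon^*=\Theta(L)$.*

For unconstrained mining, (1) asks only that $\delta\ge2e^{-n/C_0}$. For fixed $\eta$ we then have

$$\epsilon^*=\Theta\left(\min\left\{n,\ \frac{n^2}{\delta^2\lambda}\right\}\right).$$

A limit $\ell$ on the cardinality of transactions reduces the numerator $n^2$ to $\ell^2\ln(en/\ell)$.

### 3.2 A Lower Bound on the Privacy Parameter

The dependence on $\eta$ comes from the argument of [17], which we restate under a cardinality limit.

LEMMA 1. *$\epsilon^*\ge\ln[(N-1)(1-\eta)/\eta]/(2\delta\lambda+2)$.*

That argument identifies one transaction repeated about $\delta\lambda$ times. We use many transactions, each repeated only about $\delta^2\lambda/K$ times. None of them moves an itemset across the gap alone. Nevertheless, a correct output reveals $\Omega(L)$ bits for each of them.

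The building block is a random list of strings in $[a]^{2r}$. A *pattern* is a pair $u=(T,y)$ with $T\subseteq[2r]$, $|T|=r$ and $y\in[a]^T$. For a list $P$, let $\mathrm{cnt}_P(u)$ be the number of its entries $x$ with $x_T=y$. In a uniformly random list of length $\Lambda a^r$, this count has mean $\Lambda$.

Given $\gamma>0$, call two lists *opposed at $u$* if one count is at least $\Lambda+\gamma\sqrt\Lambda$ and the other is less than $\Lambda$. Given a set $U$ of patterns, call the lists *far* if they are opposed at no fewer than $\gamma|U|$ members of $U$.

LEMMA 2. *There are absolute constants $\gamma\in(0,1)$ and $r_0$ with the following property. Let $r\ge r_0$, let $a\ge2$ be even, and let $\Lambda\in\{\frac12,\frac32,\dots\}$. Assume $\max\{\Lambda,r\ln a\}\le2^{r/100}$, and put $M=\Lambda a^r$. Then there are a nonempty set $U$ of patterns and a distribution $\pi$ on lists of length $M$ such that every $P$ with $\pi(P)>0$ satisfies*

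$$\Pr_{P'\sim\pi}(P\text{ and }P'\text{ are not far})\le a^{-\gamma rM}.$$

THEOREM 2. *Under (1), for every $\lambda>0$, we have $\epsilon^*=\Omega\big(LK/(\delta^2\lambda+K)\big)$.*

*Proof Sketch:* Take $\Lambda\approx\delta^{-2}$, and write about $\ell/r$ independent strings into each transaction. Form $R\approx K$ independent batches of such transactions, with extra items that let an itemset select any set of batches. Selecting the batches that deviate in the same direction accumulates a deviation of order $R\sqrt\Lambda$. This crosses the gap once every transaction is repeated about $\delta\lambda/(R\sqrt\Lambda)$ times. A packing argument completes the proof. □

## 4. AN OPTIMAL ALGORITHM

### 4.1 Intuition

We select a hypothesis about the supports by the exponential mechanism [14]. The usual analysis pays for the number of hypotheses, which is far too large here. We instead use a Markov chain that makes blind attempts to repair a hypothesis, and take its stationary distribution as the base measure. If one step greatly increases the expected weight of every incorrect hypothesis, then stationarity forces incorrect hypotheses to be unlikely.

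The chain works locally. Guessing a transaction at which to start a repair costs about $L$ in log-probability. Each subsequent correction concerns an itemset affected by the repair so far, and costs only about $K$. This is why the bound involves $K$ in place of $\ln|\mathcal Q|$.

### 4.2 Repair Chains

Let $H$ be a finite set of *hypotheses*, where each $h\in H$ gives an estimate $h[X]\ge0$ for every $X\in\mathcal Q$. Given $\epsilon,\kappa,p>0$, put $s=8\kappa/\epsilon$. For a database $\tau$, define

$$d_X(h)=\big|\min\{\tau[X],2\lambda\}-\min\{h[X],2\lambda\}\big|,\qquad \varphi_X(h)=p\,e^{(d_X(h)-\delta\lambda/2)/s}.$$

For $W\subseteq\mathcal Q$, let $\Phi(h,W)=\sum_{X\in\mathcal Q\setminus W}\varphi_X(h)$, and let $\Phi(h)=\Phi(h,\emptyset)$.

DEFINITION 4. *(Repair chain): A $(\kappa,p)$-repair chain is a Markov chain on $H$ that does not depend on $\tau$, together with scores $B(h)=B_\tau(h)$ of sensitivity at most $\epsilon/4$. For every $\tau$, every $h\in H$ and every $S\subseteq\mathcal D$, the random successor $h^+$ of $h$ must satisfy*

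$$\ln\mathbb E\,e^{B(h^+)-\Phi(h^+)}\ \ge\ B(h)-\Phi(h,\mathcal Q(S))-\kappa|S|-1.\tag{2}$$

We construct two such chains. Each begins a step by drawing a *seed* $\mathbf S\subseteq\mathcal D$, which contains every transaction independently with probability $1/(N+1)$. For every $S$,

$$\Pr(\mathbf S=S)=N^{-|S|}(1+1/N)^{-N}\ge e^{-L|S|-1}.\tag{3}$$

**The multiplicative chain.** Set

$$\theta=\frac\delta{12},\qquad J=\left\lceil\frac{L+\ln(2/\theta)}\theta\right\rceil,\qquad\kappa=J\theta,\qquad p=\frac\theta{5\Delta}.$$

A hypothesis is a function $h:\mathcal D\to\{2\lambda e^{-j\theta}:j=0,\dots,J\}$, with $h[X]$ as in Definition 1. To *raise* $h$ at $X$, multiply $h(t)$ by $e^\theta$ for every $t\supseteq X$ that is not already at the largest value. To *lower* $h$ at $X$, multiply $h(t)$ by $e^{-\theta}$ for every $t\supseteq X$ that is not already at the smallest value.

With $\bar\tau(t)=\min\{\tau(t),2\lambda\}$ and $\beta=\epsilon/(4\kappa)$, the score is the scaled Poisson log-likelihood

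$$B(h)=\beta\sum_{t\in\mathcal D}\left(\bar\tau(t)\ln\frac{h(t)}{2\lambda}-h(t)\right).$$

Algorithm 1 describes one step of the chain. It never reads the database.

> **Algorithm 1** REPAIR
>
> **Input:** hypothesis $h$. **Output:** its successor.
>
> 1. Draw a seed $\mathbf S$ and set $W=\mathcal Q(\mathbf S)$.
> 2. While $W\ne\emptyset$, let $X$ be the first member of $W$ in a fixed order, and do one of the following.
>    - With probability $1-2p$, delete $X$ from $W$.
>    - Otherwise, obtain $h'$ by raising or lowering $h$ at $X$, according to a fair coin. Add each $Y\in\mathcal Q\setminus W$ to $W$ independently with probability $1-e^{-|h'[Y]-h[Y]|/s}$. Then set $h=h'$.
> 3. Return $h$.

LEMMA 3. *If $\epsilon\theta^2\lambda\ge4\kappa\ln(1/p)$, then the multiplicative chain is a $(\kappa,p)$-repair chain.*

**The resampling chain.** This simpler chain handles small $\Delta$. A hypothesis is any table $(h[X])_{X\in\mathcal Q}$ with entries in the grid $\{i\delta\lambda:i=0,\dots,\lceil2/\delta\rceil\}$. The score is $B=0$. A step redraws the entries in $\mathcal Q(\mathbf S)$ uniformly and independently.

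LEMMA 4. *The resampling chain is a $(\kappa,p)$-repair chain for $\kappa=2(L+\Delta\ln(4/\delta))$ and $p=\kappa/(2\Delta)$.*

### 4.3 Our Algorithm

The function $\Phi$ has large sensitivity, so we replace it by a penalty that allows errors to be excused at a price:

$$\mathrm{pen}(h)=\min_{z:\mathcal D\to\mathbb R_{\ge0}}\left\{\frac\epsilon4\|z\|_1+\sum_{X\in\mathcal Q}\varphi_X(h)\,e^{-z[X]/s}\right\}.\tag{4}$$

> **Algorithm 2** STATIONARYFIM
>
> **Input:** database $\tau$; a repair chain. **Output:** frequent itemsets.
>
> 1. Let $\mu$ be a stationary distribution of the chain, fixed in advance.
> 2. Draw $h$ with probability proportional to $\mu(h)\,e^{B(h)-\mathrm{pen}(h)}$.
> 3. Return $\{X\in\mathcal Q:h[X]\ge\lambda\}$.

LEMMA 5. *With any $(\kappa,p)$-repair chain, Algorithm 2 is $\epsilon$-differentially private. It is $(\delta,\eta)$-useful if*

$$\epsilon\delta\lambda\ge16\big(\kappa\ln(\kappa/p)+1+\ln(1/\eta)\big).$$

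Choosing the better of the two chains gives the upper bound, with no need for condition (1).

THEOREM 3. *For all parameters, $\epsilon^*=O\big(LK/(\delta^2\lambda)+\ln(1/\eta)/(\delta\lambda)\big)$.*

### 4.4 Discussion

Theorem 1 does need a condition such as (1). For fixed $\eta$, Lemmas 4 and 5 give

$$\epsilon^*=O\left(\frac{K(L+\Delta\ln(4/\delta))}{\delta\lambda}\right).$$

If $k=\ell\le\frac12\ln(L/\delta)$, this is $O(\sqrt\delta\ln(4/\delta))$ times $LK/(\delta^2\lambda)$. The formula of Theorem 1 therefore fails in that range when $\delta$ is small.

## 5. RELATED WORK

The utility model, the cardinality limit and the argument for Lemma 1 are due to Zeng, Naughton and Cai [17]. Bhaskar et al. [2] and Li et al. [12] study the related task of privately listing a prescribed number of the most frequent itemsets.

For general counting queries under pure differential privacy, Blum, Ligett and Roth [3] obtained error logarithmic in the number of queries. Fitzsimons [6] achieved the square-root rate, and Zou [18] achieved it in time polynomial in the sizes of the universe, the workload and the database. Ghazi et al. [7] allow relative error, as our problem does, but under pure privacy their additive term grows as $\sqrt m$. All these bounds depend on the size of the database and on the total number of queries.

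Packing lower bounds go back to Hardt and Talwar [11]. Hardt [9] obtained a product of two logarithms for specially constructed queries. For conjunctions, Bun, Ullman and Vadhan [4] proved lower bounds under approximate privacy, and Nikolov [16] proved tight average-error bounds for constant width under pure privacy. These results concern numerical answers.

The construction closest to ours is that of Liberty et al. [13], who bound the size of itemset sketches. A count of order $nk\ln(n/k)$ already appears in their bound for a constant gap, and we take the selector items from [4, 13]. Lemma 2 adds three things: the factor $\delta^{-2}$ from threshold answers alone, validity for exponentially small $\delta$, and the factor $\ell\ln(en/\ell)$ for short transactions.

Our algorithm uses the exponential mechanism [14] and multiplicative updates in the manner of Hardt and Rothblum [10]. The penalty (4), and its analysis by sampling a few transactions, are related to the envelope and Maurey argument of Fitzsimons [6]. The list of pending itemsets in Algorithm 1 is inspired by the algorithm of Moser and Tardos [15] for the Lovász local lemma.

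## 6. CONCLUSION

Under condition (1), we have determined the optimal privacy parameter for frequent itemsets mining up to constant factors, with or without a limit on the cardinality of transactions.

Several questions remain. For fixed $\delta$ and $k=\ell$, condition (1) excludes only $\ell=O(\log\log n)$. There, for $\delta\lambda\ge1$, Lemma 1 and Theorem 3 are a factor $O(\ell)$ apart. Our hard databases contain many more than $\lambda$ transactions, so we have not settled the trade-off when the size of the database is also limited. Finally, we do not know whether an efficient algorithm attains Theorem 3.

## APPENDIX

## A. PROOFS

The lower bounds use the integers

$$\lambda_0=\lceil(1-\delta)\lambda\rceil-1\ge0,\qquad G=\lfloor(1+\delta)\lambda\rfloor+1-\lambda_0\le2\delta\lambda+2.$$

A $\delta$-approximate output excludes the itemsets of support at most $\lambda_0$ and includes those of support at least $\lambda_0+G$.

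### A.1 Proof of Lemma 1

PROOF. Let $\tau_0$ contain $\lambda_0$ copies of every singleton. For nonempty $t\in\mathcal D$, let $E_t$ be the event that the reported singletons are exactly those inside $t$.

If we add $G$ copies of $t$ to $\tau_0$, then $E_t$ has probability at least $1-\eta$. By privacy, it has probability at least $e^{-\epsilon G}(1-\eta)$ on $\tau_0$. These $N-1$ events are disjoint, and each is a failure on $\tau_0$. Hence $(N-1)e^{-\epsilon G}(1-\eta)\le\eta$. □

### A.2 Proof of Lemma 2

PROOF. Put $\omega=(r\ln a)/10$ and $D=\lceil2^{3r/100}\rceil$. Then $\omega\le D$ and $\Lambda\omega^2\le D$.

*The patterns.* By Hoeffding's inequality, a Hamming ball of radius $r/4$ covers at most an $e^{-r/8}$ fraction of $\{0,1\}^r$. For large $r$, we can therefore choose greedily $D$ words at pairwise distance at least $r/4$. Map a word $v$ to the set $\{2j-v_j:j\in[r]\}$. This gives a family $\mathcal T$ of $D$ subsets of $[2r]$, each of size $r$, with $|T\cup T'|\ge5r/4$ for distinct members.

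Let $U$ consist of the $Da^r$ patterns $(T,y)$ with $T\in\mathcal T$. Write $\mathrm{avg}$ for the average over $u\in U$. Define

$$\xi_P(u)=\frac{\mathrm{cnt}_P(u)-\Lambda}{\sqrt\Lambda},\qquad \nu(x,y)=\frac{|\{T\in\mathcal T:x_T=y_T\}|}D,\qquad f_P(x)=\sum_{y\in P}\nu(x,y)-\Lambda.$$

We have $\sum_u\xi_P(u)=0$ and $f_P(x)=\frac1D\sum_T(\mathrm{cnt}_P(T,x_T)-\Lambda)$. Consequently, for any two lists of length $M$,

$$\mathrm{avg}\,\xi_P\xi_{P'}=\frac1{DM}\sum_u(\mathrm{cnt}_P(u)-\Lambda)\,\mathrm{cnt}_{P'}(u)=\frac1M\sum_{x\in P'}f_P(x).\tag{5}$$

*An exponential moment.* Fix $x$, let $y$ be uniform, and write $\nu=\nu(x,y)$. Then

$$\mathbb E\nu=a^{-r},\qquad\Pr(\nu=1/D)\le Da^{-r},\qquad\Pr(\nu\ge2/D)\le D^2a^{-5r/4}.$$

Since $\omega/D\le1$ and $\nu\le1$,

$$e^{\omega\nu}\le1+\omega\nu+(\omega/D)^2\,\mathbf 1[\nu=1/D]+e^\omega\,\mathbf 1[\nu\ge2/D].$$

A uniformly random list $P$ has independent entries, so

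$$\mathbb E_P\,e^{\omega f_P(x)}\le\exp\left(\Lambda\omega^2/D+\Lambda D^2a^{-3r/20}\right)\le e^2.\tag{6}$$

The last step uses $\Lambda D^2a^{-3r/20}\le4\cdot2^{-0.08r}\le1$, which holds for $r\ge25$.

*Typical lists.* For uniform $P$, each count is binomial with mean $\Lambda$ and variance at least $\Lambda/2$. Its fourth central moment is at most $3\Lambda^2+\Lambda$, so $\mathbb E\,\xi_P(u)^4\le5$.

Every point probability of this binomial is $O(1/\sqrt\Lambda)$. Since $\Lambda$ is at distance $1/2$ from the integers, at most $4\alpha\sqrt\Lambda$ integers lie within $\alpha\sqrt\Lambda$ of it, for any $\alpha>0$. We can thus fix an absolute $\alpha\in(0,1)$ with $\Pr(|\xi_P(u)|<\alpha)\le1/24$.

Call $P$ *typical* if:

1. $\mathrm{avg}\,\xi_P^4\le30$;
2. $|\xi_P|\ge\alpha$ on at least $3/4$ of $U$;
3. $\mathbb E_x\,e^{\omega f_P(x)}\le45$ for uniform $x$.

By the estimates above, (6) and Markov's inequality, each condition fails with probability at most $1/6$. Hence at least half of all lists are typical. Let $\pi$ be uniform on the typical lists.

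For typical $P$, identity (5), condition 3 and Markov's inequality give

$$\Pr_{P'\sim\pi}\left(\mathrm{avg}\,\xi_P\xi_{P'}>\alpha^2/4\right)\le2\cdot45^Me^{-\omega M\alpha^2/4}\le a^{-\alpha^2rM/80},$$

provided $r_0$ is large enough.

*Small correlation makes typical lists far.* Let $P,P'$ be typical, put $Z=\xi_P\xi_{P'}$, and suppose $\mathrm{avg}\,Z\le\alpha^2/4$. Condition 2 gives $\mathrm{avg}\,|Z|\ge\alpha^2/2$. The negative part of $Z$ therefore has average at least $\alpha^2/8$. Condition 1 gives $\mathrm{avg}\,Z^2\le30$.

Let $q$ be the fraction of $U$ on which $Z\le-\alpha^2/16$. By Cauchy–Schwarz, $\alpha^2/8\le\alpha^2/16+\sqrt{30q}$. Thus $q\ge q_0:=\alpha^4/7680$.

Put $C_1=(120/q_0)^{1/4}$. By condition 1, $\max\{|\xi_P|,|\xi_{P'}|\}>C_1$ on at most a $q_0/2$ fraction of $U$. On at least a $q_0/2$ fraction, therefore, one of $\xi_P,\xi_{P'}$ is negative and the other is at least $\alpha^2/(16C_1)$. The lemma holds with

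$$\gamma=\min\{\alpha^2/80,\ q_0/2,\ \alpha^2/(16C_1)\}.\qquad\square$$

### A.3 Proof of Theorem 2

PROOF. *Parameters.* Set

$$r=\lfloor k/8\rfloor,\quad w=\lfloor\ell/(8r)\rfloor,\quad a=2\lfloor n/\ell\rfloor,\quad b=\lfloor\log_2(\ell/(2r))\rfloor,\quad R=rb.$$

For large $C_0$, condition (1) makes $r$ larger than any required constant. It also gives $\max\{\delta^{-2},r\ln a\}\le2^{r/100}$, because $\ln a\le\ln(en/\ell)$. Moreover $r\ge k/16$, $b\ge\log_2(2\ell/k)$, $rw\ge\ell/16$ and $a\ge\max\{2,n/\ell\}$. Hence

$$R\ge K/16,\qquad rw\ln a\ge L/48.\tag{7}$$

Let $c_1=(\gamma^2/64)^2$. Let $\Lambda$ be the largest member of $\{\frac12,\frac32,\dots\}$ not exceeding $\max\{\frac12,\ c_1\min\{\delta^{-2},\lambda/R\}\}$. Lemma 2 applies and supplies $M$, $U$ and $\pi$. Put

$$g=\left\lceil\frac{4G}{\gamma^2R\sqrt\Lambda}\right\rceil.$$

Since $1/\sqrt\Lambda=O(\delta+\sqrt{R/\lambda})$ and $\Lambda\ge1/2$,

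$$g=O\left(1+\delta^2\lambda/R+\sqrt{\delta^2\lambda/R}\right)=O(1+\delta^2\lambda/K).\tag{8}$$

We also claim that

$$gR\lfloor\Lambda\rfloor\le\lambda_0.\tag{9}$$

This is trivial if $\Lambda=1/2$. Otherwise, $\delta\le\delta\sqrt\Lambda\le\sqrt{c_1}$ and $1\le\sqrt\Lambda\le R\Lambda\le c_1\lambda$. It follows that

$$gR\Lambda\le R\Lambda+\frac{8(\delta\lambda+1)\sqrt\Lambda}{\gamma^2}\le\frac\lambda2\le(1-\delta)\lambda-1\le\lambda_0.$$

*Items.* The *data items* are the triples in $[w]\times[2r]\times[a]$. A string $x$ is written in column $j\in[w]$ as the set $\{(j,i,x_i):i\in[2r]\}$. A pattern is written in the same way, using its $r$ positions.

The *selector items* are the pairs $(i,A)$ with $i\in[r]$ and $A\subseteq[b]$. There are at most $n/2$ data items and at most $\ell/2$ selector items, so all of them fit in the alphabet.

Index $R$ batches by $\rho=(i,e)\in[r]\times[b]$. The *label* of batch $(i,e)$ consists of all selector items except the items $(i,A)$ with $e\notin A$. For a set $I$ of batches, let

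$$\sigma(I)=\big\{(i,\{e:(i,e)\in I\}):i\in[r]\big\}.$$

The label of $\rho$ contains $\sigma(I)$ exactly when $\rho\in I$.

For $j\in[w]$ and $u\in U$, the *test itemset* $X(I,j,u)$ is the union of $\sigma(I)$ with $u$ written in column $j$. The test itemsets are distinct, and all have cardinality $2r\le k$. In particular, none contains another.

*Databases.* Let $\tau_0$ contain $\lambda_0-g|I|\lfloor\Lambda\rfloor$ copies of each test itemset $X(I,j,u)$. These numbers are nonnegative by (9).

Given an array $\mathbf P=(P_{\rho,j})$ of $Rw$ lists, form $\tau_{\mathbf P}$ from $\tau_0$ as follows. For every batch $\rho$ and every $v\in[M]$, take the label of $\rho$ together with the $v$-th string of $P_{\rho,j}$ written in column $j$, for all $j$. Add $g$ copies of this transaction. Its cardinality is at most $\ell/2+2rw\le\ell$.

In total we add $gRM$ transactions, and

$$\tau_{\mathbf P}[X(I,j,u)]=\lambda_0+g\sum_{\rho\in I}\big(\mathrm{cnt}_{P_{\rho,j}}(u)-\lfloor\Lambda\rfloor\big).\tag{10}$$

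*Separation.* Suppose $P_{\rho,j}$ and $P'_{\rho,j}$ are far for at least half of the pairs $(\rho,j)$. By averaging, there is a pair $(j,u)$ such that these lists are opposed at $u$ for at least $\gamma R/2$ batches $\rho$. For a set $I$ of at least $\gamma R/4$ of those batches, the larger count belongs to the same array.

By (10), the support of $X(I,j,u)$ is at least $\lambda_0+g\gamma^2R\sqrt\Lambda/4\ge\lambda_0+G$ in one database. In the other it is at most $\lambda_0$. No output is $\delta$-approximate for both.

*Packing.* Draw the entries of $\mathbf P$ independently from $\pi$. Fix an output that is $\delta$-approximate for some array of positive probability. It can be $\delta$-approximate for $\tau_{\mathbf P}$ only if more than half of the entries of $\mathbf P$ are not far from the corresponding entries of that array. By Lemma 2, and since $r$ is large, this has probability at most

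$$2^{Rw}a^{-\gamma rMRw/2}\le\tfrac12\,a^{-\gamma rMRw/4}.$$

Let $f$ be $\epsilon$-differentially private and $(\delta,\eta)$-useful. Compare $\tau_{\mathbf P}$ with $\tau_0$ and average over $\mathbf P$. Since $f(\tau_0)$ is independent of $\mathbf P$,

$$\tfrac12\le1-\eta\le e^{\epsilon gRM}\Pr\big(f(\tau_0)\text{ is }\delta\text{-approximate for }\tau_{\mathbf P}\big)\le\tfrac12\,e^{\epsilon gRM}a^{-\gamma rMRw/4}.$$

Thus $\epsilon\ge\gamma rw\ln a/(4g)$. Substituting (7) and (8) proves the theorem. □

### A.4 Proof of Lemma 3

PROOF. From any state, the loop in Algorithm 1 ends within $|\mathcal Q|$ iterations with probability at least $(1-2p)^{|\mathcal Q|}$. It therefore ends almost surely and defines a Markov chain. Since $|\ln(h(t)/2\lambda)|\le\kappa$, the score has sensitivity at most $\beta\kappa=\epsilon/4$. It remains to prove (2).

*An inaccurate itemset allows progress.* We claim that if $d_X(h)>\delta\lambda/2$, then raising or lowering at $X$ produces an $h'$ with

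$$B(h')-B(h)\ge\beta\theta^2(h[X]+\lambda).\tag{11}$$

Note that $\min\{\tau[X],2\lambda\}\le\bar\tau[X]\le\tau[X]$. There are two cases.

- If $\min\{h[X],2\lambda\}$ is the smaller term in $d_X(h)$, then $h[X]<2\lambda$ and $\bar\tau[X]-h[X]>\delta\lambda/2$.
- If it is the larger term, then $\tau[X]<2\lambda$ and $h[X]-\bar\tau[X]>\delta\lambda/2+\max\{h[X]-2\lambda,0\}$.

In both cases,

$$|\bar\tau[X]-h[X]|\ge\frac\delta6(h[X]+\lambda)=2\theta(h[X]+\lambda).$$

In the first case, raise at $X$. Each $t\supseteq X$ contributes at least $\theta(\bar\tau(t)-h(t))-\theta^2h(t)$ to $(B(h')-B(h))/\beta$. For an entry that moves, this follows from $e^\theta-1\le\theta+\theta^2$. For an entry at the largest value, it follows from $\bar\tau(t)\le2\lambda=h(t)$.

In the second case, lower at $X$. Each $t\supseteq X$ contributes at least $\theta(h(t)-\bar\tau(t))-\theta^2h(t)-2\theta\lambda e^{-\kappa}$. For an entry that moves, this follows from $1-e^{-\theta}\ge\theta-\theta^2$. The last term covers entries at the smallest value.

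Summing over $t$ and using $2\lambda e^{-\kappa}N\le\theta\lambda$ proves (11). Either move also satisfies

$$\sum_{Y\in\mathcal Q}|h'[Y]-h[Y]|\le\Delta\|h'-h\|_1\le2\theta\Delta\,h[X].\tag{12}$$

*The loop.* Let $V(h,W)=\ln\mathbb E\,e^{B(h^+)-\Phi(h^+)}$, where $h^+$ is the result of running the loop from the state $(h,W)$. We prove that

$$V(h,W)\ge\Psi(h,W):=B(h)-\Phi(h,W)-5p|W|.\tag{13}$$

We use induction over the finitely many hypotheses in decreasing order of $B(h)$, and for fixed $h$, induction on $|W|$. If $W=\emptyset$, equality holds. Otherwise, let $X$ be the first member of $W$.

Suppose $d_X(h)\le\delta\lambda/2$, so that $\varphi_X(h)\le p$. Keep only the branch that deletes $X$. As $p\le1/4$,

$$V(h,W)\ge\ln(1-2p)+\Psi(h,W\setminus\{X\})\ge-4p+\Psi(h,W)-p+5p=\Psi(h,W).$$

Suppose instead $d_X(h)>\delta\lambda/2$. Keep only the move in (11), which has probability $p$, and let $W'$ be the random enlarged set. Since $B(h')>B(h)$, Jensen's inequality and the induction hypothesis give

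$$V(h,W)\ge\ln p+\mathbb E\,\Psi(h',W').$$

Write $y=|h'[Y]-h[Y]|/s$ for an itemset $Y\notin W$. Then $\varphi_Y(h')\le e^y\varphi_Y(h)$, and $Y$ stays outside $W'$ with probability $e^{-y}$. Hence $\mathbb E\,\Phi(h',W')\le\Phi(h,W)$. Also, by (12), $\mathbb E|W'|\le|W|+2\theta\Delta h[X]/s$. Together with (11), this yields

$$V(h,W)-\Psi(h,W)\ge\big(\beta\theta^2\lambda+\ln p\big)+\big(\beta\theta^2-10p\theta\Delta/s\big)h[X].$$

The first bracket is nonnegative by the hypothesis of the lemma. The second is zero, because $\beta s=2$ and $5p\Delta=\theta$. This proves (13).

*The seed.* Keep only the event $\mathbf S=S$. By (3) and (13), the left side of (2) is at least

$$B(h)-\Phi(h,\mathcal Q(S))-(L+5p\Delta)|S|-1.$$

Finally, $L+5p\Delta=L+\theta\le\kappa$. □

### A.5 Proof of Lemma 4

PROOF. The grid has at most $4/\delta$ points. Consider the event that $\mathbf S=S$ and that every $X\in\mathcal Q(S)$ receives a grid point nearest to $\min\{\tau[X],2\lambda\}$. By (3), its probability is at least

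$$e^{-L|S|-1}(\delta/4)^{\Delta|S|}=e^{-\kappa|S|/2-1}.$$

On this event $\varphi_X(h^+)\le p$ for $X\in\mathcal Q(S)$, and all other entries are unchanged. Thus $\Phi(h^+)\le\Phi(h,\mathcal Q(S))+p\Delta|S|$. Since $p\Delta=\kappa/2$, inequality (2) follows. □

### A.6 Proof of Lemma 5

PROOF. A finite Markov chain has a stationary distribution. The minimum in (4) is attained because its objective is continuous and coercive. Put $F(h)=e^{B(h)-\mathrm{pen}(h)}$.

*Privacy.* Adding or deleting a transaction $t$ multiplies $\varphi_X(h)$ by at most $e^{1/s}$ if $X\subseteq t$, and leaves it unchanged otherwise. Increasing $z(t)$ by one compensates for this at a cost of $\epsilon/4$. Hence $\mathrm{pen}(h)$ has sensitivity at most $\epsilon/4$.

Between neighbors, both $F(h)$ and $\sum_h\mu(h)F(h)$ therefore change by a factor of at most $e^{\epsilon/2}$. As $\mu$ does not depend on $\tau$, the algorithm is $\epsilon$-differentially private.

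*Utility.* Call $h$ *bad* if $d_{X_0}(h)>\delta\lambda$ for some $X_0\in\mathcal Q$. If $h$ is not bad, then the output is $\delta$-approximate.

Fix a bad $h$, such an $X_0$, and a minimizer $z$ in (4). Put $\zeta=\|z\|_1/s$, so that

$$\ln F(h)=B(h)-2\kappa\zeta-\sum_X\varphi_X(h)e^{-z[X]/s}.$$

Form a random set $S$ by including each $t$ independently with probability $1-e^{-z(t)/s}$, and then adding the transaction $X_0$. We have $\mathbb E|S|\le\zeta+1$ and $X_0\in\mathcal Q(S)$. Every other $X$ satisfies $\Pr(X\notin\mathcal Q(S))\le e^{-z[X]/s}$.

Taking $z=0$ in (4) shows that $\mathrm{pen}\le\Phi$. Averaging (2) over $S$ therefore gives

$$\ln\mathbb E\,F(h^+)\ge B(h)-\sum_{X\ne X_0}\varphi_X(h)e^{-z[X]/s}-\kappa(\zeta+1)-1.$$

Subtract the expression for $\ln F(h)$ and use $z[X_0]/s\le\zeta$:

$$\ln\frac{\mathbb E\,F(h^+)}{F(h)}\ge\kappa\zeta+\varphi_{X_0}(h)e^{-\zeta}-\kappa-1\ge\kappa\ln\frac{\varphi_{X_0}(h)}\kappa-1.$$

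The second inequality is $e^y\ge1+y$ at $y=\ln(\varphi_{X_0}(h)/\kappa)-\zeta$. Since $\varphi_{X_0}(h)\ge p\,e^{\delta\lambda/(2s)}$, the right side is at least

$$\epsilon\delta\lambda/16-\kappa\ln(\kappa/p)-1\ge\ln(1/\eta).$$

So $\mathbb E\,F(h^+)\ge F(h)/\eta$ for every bad $h$. By stationarity,

$$\sum_h\mu(h)F(h)=\sum_h\mu(h)\,\mathbb E\,F(h^+)\ge\frac1\eta\sum_{h\text{ bad}}\mu(h)F(h).$$

Algorithm 2 thus draws a bad hypothesis with probability at most $\eta$. □

### A.7 Proof of Theorem 3

PROOF. If $\Delta^2\le L/\delta$, use the resampling chain. Since $\ln(4/\delta)\le2/\sqrt\delta$, we have $\kappa\le6L/\delta$. Also $\ln(\kappa/p)=\ln(2\Delta)\le2K$. Lemmas 4 and 5 give the bound.

Otherwise, $\ln L+\ln(1/\delta)<2K\le2L$, and we use the multiplicative chain. Here

$$\kappa\le L+\ln(24/\delta)+1=O(L),\qquad \ln(1/p)=K+\ln(60/\delta)=O(K),$$

and so $\ln(\kappa/p)=O(K)$. The hypotheses of Lemmas 3 and 5 both hold once $\epsilon$ is a sufficiently large constant multiple of $LK/(\delta^2\lambda)+\ln(1/\eta)/(\delta\lambda)$. □

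### A.8 Proof of Theorem 1

PROOF. Let $\lambda\ge K/\delta^2$. The upper bound is Theorem 3. Theorem 2 gives $\epsilon^*=\Omega(LK/(\delta^2\lambda))$. Since $\delta\lambda\ge1$, Lemma 1 gives $\epsilon^*\ge(\ln(1/\eta)-\ln2)/(4\delta\lambda)$. The first of these lower bounds absorbs the term $\ln2/(\delta\lambda)$, so together they match the upper bound.

Let $\lambda<K/\delta^2$. Theorem 2 gives $\epsilon^*=\Omega(L)$. For the upper bound, add independent two-sided geometric noise [8] to each of the $N$ multiplicities, with probability proportional to $e^{-\epsilon|j|}$ at the integer $j$. Then report the itemsets whose noisy support is at least $\lambda$. This is $\epsilon$-differentially private, and all the noise is zero with probability at least $1-2Ne^{-\epsilon}$. Hence $\epsilon^*\le L+\ln(2/\eta)$. □
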